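# The Limits of Topological Conditions for Language Identification and Ordinal Mind Change Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditions such as finite thickness and finite elasticity refer only to the way in which the languages of a class overlap. They nevertheless guarantee that an indexed family can be identified from positive data, and some of them guarantee an ordinal bound on mind changes. This paper determines how far such conditions can go when the family itself is the hypothesis space.

For every countable class, a combinatorial criterion is shown to decide, relative to all sufficiently strong oracles, whether every indexed copy of the class has an ordinal mind change bound. A companion criterion does the same for identification.

Conditions that hold for finite classes and are preserved by countable disjoint unions are then considered. Among these, the existence of *characteristic pairs* is the weakest sufficient condition for the identification of indexed families. Finite elasticity together with M-finite thickness is the weakest one that guarantees an ordinal bound relative to every oracle. This is a converse to a theorem of Ambainis, Jain and Sharma, and it becomes false if the oracles are omitted. Finally, finite elasticity alone guarantees an ordinal bound for indexed families exactly when the learner has a high oracle.

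*Key words:* Inductive inference, mind change complexity, finite elasticity, computable structures

## 1 Introduction

The shape of a class of languages sometimes dictates a learning algorithm. If every language has exactly two elements, a machine can wait for both and never change its mind. Now suppose that languages have *at most* two elements. Let $L_{e,s}$ consist of $\langle e,0\rangle$ together with $\langle e,t\rangle$, where $t$ is the first stage after $s$ at which the r.e. set $W_e$ grows, if there is such a stage. This is an indexed family, and it contains $\{\langle e,0\rangle\}$ just in case $W_e$ is finite.

A machine with an ordinal mind change bound may be assumed to converge on every text. If it conjectures indices of this family, its limit on a text for $\{\langle e,0\rangle\}$ lets us decide the finiteness of $W_e$ from the halting problem, which is impossible. So the family has no ordinal bound with respect to itself, although a noncomputable learner needs only one mind change. We want to know which shapes exclude this behavior.

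Several sufficient conditions are known. An indexed family is identifiable from positive data if it has finite thickness (Angluin [3]), finite elasticity (Wright [21], see also [16]), characteristic sets (Angluin [4], Kobayashi [13]), or M-finite thickness together with finite tell-tales (Sato and Moriyama [19]). The survey [14] describes this line of work.

Freivalds and Smith [11] introduced ordinal mind change bounds. Ambainis, Jain and Sharma [2] proposed the existence of such a bound as a notion of tractability and looked for conditions that guarantee it. They proved that finite elasticity suffices in the presence of a conservative learner. They also proved that the purely topological combination of finite elasticity and M-finite thickness suffices.

For noncomputable learners, the classes with an ordinal bound are the scattered ones (Luo and Schulte [15], de Brecht and Yamamoto [10]). The example above shows that this does not settle the question for machines. Angluin's characterization of identification [3] does apply to machines, but it asks for an algorithm that enumerates tell-tales, so it is not a condition on the shape of the class.

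We take a *condition* to be any property of classes that is invariant under permutations of the natural numbers. Unless stated otherwise, a family is learned with respect to itself. Our results are as follows.

First, we find the exact obstruction for an individual class, which we call a *mirage*. Relative to all sufficiently strong oracles, every indexed copy of a class has an ordinal bound just in case mirages can be excluded by fixing finitely many numbers and languages (Theorem 8). Mirages of a special form characterize identification in the same way. The counterexamples come from a priority construction, and they are computable whenever the mirages are given effectively.

Second, call a condition *additive* if it holds for finite classes and is preserved by countable disjoint unions. All the topological sufficient conditions listed above are additive.

- Among additive conditions, the weakest one sufficient for the identification of indexed families is the existence of characteristic pairs (Theorem 14). No oracle is needed in this result.
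- The weakest additive condition sufficient for an ordinal bound relative to every oracle is that of Ambainis, Jain and Sharma (Theorem 15). In this sense their theorem cannot be extended by a single class. Proposition 17 shows that the reference to oracles is necessary.
- Finite thickness and finite elasticity are optimal in the same sense, each under one further closure requirement (Corollary 16).

Third, we determine what finite elasticity gives by itself. It guarantees an ordinal bound for indexed families exactly when the learner has a high oracle, even if any indexed family is allowed as hypothesis space (Theorem 18). More generally, a condition preserved by disjoint unions and monotone images guarantees a bound for all oracles, for exactly the high oracles, or for none (Theorem 20).

The idea of explaining a property of all copies of a structure by its finite configurations comes from computable structure theory. See Ash and Nerode [6], Barker [7], Ash, Knight, Manasse and Slaman [5], and Chisholm [9]. Our imitations adapt their method to a requirement that concerns every text, including the uncountably many texts for sets outside the class. Bazhenov, Fokina and San Mauro [8] use related ideas for a different problem, in which the object to be learned is an isomorphism type.

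## 2 Preliminaries

We write $N$ for the natural numbers and follow [20] for recursion theory. The pairing function $\langle\cdot,\cdot\rangle$ is increasing in both arguments. We write $\{k\}\times L$ for $\{\langle k,x\rangle\mid x\in L\}$ and call $\{k\}\times N$ *column $k$*. An oracle $A$ is *high* if $\emptyset''\le_T A'$.

A *language* is a nonempty subset of $N$. A *class* is a nonempty countable set of languages, called its *members*. A *text* $T$ is an infinite sequence over $N\cup\{\#\}$. Its first $n$ terms form $T[n]$, and it is a text *for* the set $\mathrm{content}(T)$ of numbers occurring in it. The empty sequence is $\Lambda$.

**Definition 1** [3,11,12,18] Let $A$ be an oracle. We omit $A$ when it is computable.

(a) An *$A$-indexed family* is a sequence $\mathcal L=L_0,L_1,\ldots$ of languages such that $A$ decides the relation $x\in L_i$. We attribute to $\mathcal L$ the properties of the class $\{L_i\mid i\in N\}$.

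(b) An *$A$-machine* is a total $A$-computable map $\mathbf M$ from finite sequences to $N\cup\{?\}$. It *identifies* $\mathcal L$ with respect to $\mathcal L'$ if, on every text for a member $L$ of $\mathcal L$, it converges to some $i$ with $L'_i=L$. Unless another hypothesis space is named, $\mathcal L'=\mathcal L$.

(c) $\mathbf M$ is *confident* if it converges on every text.

(d) $\mathcal L$ is *$A$-identifiable* if some $A$-machine identifies it. It is *$A$-bounded* if such a machine has an $A$-computable ordinal counter. The counter assigns notations for $A$-constructive ordinals to finite sequences and never increases. It decreases at each mind change on a text for a member.

**Proposition 2** [2,11] *With respect to any fixed hypothesis space, a family is $A$-bounded iff it is identified by a confident $A$-machine.*

The implication from right to left is Theorem 17 of [2], whose proof relativizes. For the other implication, one suppresses the mind changes that the counter does not pay for. We use the proposition without further mention.

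**Definition 3** [3,16,19,21] Let $\mathcal C$ be a class.

(a) $\mathcal C$ has *finite thickness* if each number belongs to only finitely many members.

(b) $\mathcal C$ has *finite elasticity* if there are no numbers $w_0,w_1,\ldots$ and members $B_0,B_1,\ldots$ with $\{w_i\mid i<k\}\subseteq B_k$ and $w_k\notin B_k$ for all $k$.

(c) A *minimal concept* of $D$ is a member that is minimal under inclusion among those containing $D$. The class has *M-finite thickness* if every nonempty finite $D$ has only finitely many minimal concepts, and every member containing $D$ contains one of them.

**Definition 4**

(a) A sequence $L_0,L_1,\ldots$ is a *copy* of $\mathcal C$ if $\{\pi(L_i)\mid i\in N\}=\mathcal C$ for some permutation $\pi$ of $N$.

(b) The *disjoint union* of classes $\mathcal C_0,\mathcal C_1,\ldots$ is $\{\{k\}\times L\mid k\in N,\ L\in\mathcal C_k\}$.

(c) A *condition* is a property of classes that is invariant under permutations of $N$. It is *additive* if it holds for all finite classes and is preserved by disjoint unions.

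Most of our machines come from the following form of identification by enumeration.

**Lemma 5** *Let $\mathcal L$ be $A$-indexed. Suppose we have an $A$-computable list of candidates, each carrying a finite set of indices. Suppose that the relation "candidate $c$ is refuted on $T$" is uniformly r.e. in $A$ and $T$. Assume that, on a text for a member $L$, every unrefuted candidate carries an index of $L$.*

*(a) If every text for a member has an unrefuted candidate, then $\mathcal L$ is $A$-identifiable.*

*(b) If every text with nonempty content has an unrefuted candidate, then $\mathcal L$ is $A$-bounded.*

PROOF. On $T[n]$, take the first candidate not refuted within $n$ steps. Consider those of its indices $i$ for which $\mathrm{content}(T[n])\subseteq L_i$. Among them, output the least one for which $L_i\cap[0,n]$ is minimal under inclusion. Output $0$ if there is none, or if no number has appeared yet.

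If some candidate is unrefuted, the chosen candidate stabilizes. So do the finitely many consistency and inclusion tests on its indices. On a text for a member $L$, that language is the least of the consistent ones, so the limit is correct. □

## 3 Ordinal Complexity and Isomorphic Copies

At any time a machine has inspected only a finite part of the membership relation. The next definition describes such a part.

**Definition 6** A *chart* of $\mathcal C$ is a pair of finite sequences
$$f=(a_0,\ldots,a_{m-1};\,B_0,\ldots,B_{n-1}),$$
where the $a_x$ are distinct numbers and the $B_i$ are members, not necessarily distinct. We call $x<m$ a *point position* and $i<n$ a *language position*. For a set $D$ of point positions and a set $L$ of numbers, put
$$f(D)=\{a_x\mid x\in D\},\qquad f^{-1}(L)=\{x<m\mid a_x\in L\}.$$
The *table* of $f$ is the $m\times n$ array of the truth values of $a_x\in B_i$. We write $f\equiv g$ if the tables are equal. We write $f\subseteq g$ if both sequences of $g$ extend those of $f$.

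A *complex* is a family of finite subsets of $N$ that is closed under subsets. It is *principal* if it consists of all finite subsets of one member of $\mathcal C$.

**Definition 7** Let $q\subseteq f$ be charts, $\Delta$ a complex, and $D$ a set of point positions with $f(D)\in\Delta$.

(a) An *imitation* of $(f,D)$ in $\Delta$ over $q$ consists of a chart $g$ and a member $L$ such that

  (i) $q\subseteq g$, $g\equiv f$ and $g(D)\subseteq L$, and

  (ii) for every chart $g'\supseteq g$ there is a chart $f'\supseteq f$ with $f'\equiv g'$ and $f'(g'^{-1}(L))\in\Delta$.

(b) The imitation is *new* if $L$ is not among the languages listed in $g$.

(c) A nonempty complex $\Delta$ is a *mirage over $q$* if every such pair $(f,D)$ has a new imitation in $\Delta$ over $q$.

Intuitively, $D$ is the data presented so far. By (i), an adversary can pretend that the data come from a language that has not yet been named. By (ii), it can abandon the pretence at any later time, and all the data then still lie in $\Delta$.

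If $\equiv$ is replaced by equality, the absence of principal mirages becomes the existence of finite tell-tales, and the absence of all mirages becomes scatteredness. Thus the passage from equal charts to equal tables is what separates the following theorem from the noncomputable theory.

**Theorem 8** *For every class $\mathcal C$ there is an oracle $Z$ such that the following hold for all $A\ge_T Z$.*

*(a) Every $A$-indexed copy of $\mathcal C$ is $A$-bounded iff there is a chart over which $\mathcal C$ has no mirage.*

*(b) Every $A$-indexed copy of $\mathcal C$ is $A$-identifiable iff there is a chart over which $\mathcal C$ has no principal mirage.*

For example, the class of all two-element sets has no mirage over the empty chart. If $\Delta$ contains a two-element set, let $f$ list this set and its two elements, and let $D$ contain both point positions. Then no imitation is new. If $\Delta$ contains no two-element set, (ii) cannot hold. This class does not have M-finite thickness.

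The two directions of the theorem are proved in separate lemmas.

**Lemma 9** *If $\mathcal C$ has no mirage over $q$, then for some $Z$ and all $A\ge_T Z$, every $A$-indexed copy is $A$-bounded. If $\mathcal C$ has no principal mirage over $q$, the same holds with "$A$-identifiable."*

PROOF. Call $(\Delta,f,D)$ a *certificate* if $f\supseteq q$, $f(D)\in\Delta$, and $(f,D)$ has no new imitation in $\Delta$ over $q$. It *covers* a set $S$ if $f(D)\subseteq S$ and all finite subsets of $S$ lie in $\Delta$. If there is no principal mirage, each member is covered by a certificate. So countably many certificates cover all members.

If there is no mirage, countably many certificates cover all subsets of $N$. To see this, let $\Delta_0$ consist of all finite sets. As long as $\Delta_\xi$ is nonempty, choose a certificate $(\Delta_\xi,f_\xi,D_\xi)$ and put
$$\Delta_{\xi+1}=\{E\in\Delta_\xi\mid f_\xi(D_\xi)\not\subseteq E\}.$$
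Take intersections at limit ordinals. Each step removes at least one finite set, so the empty complex is reached at a countable ordinal. For any $S\subseteq N$ there is a largest $\xi$ such that all finite subsets of $S$ lie in $\Delta_\xi$. The certificate chosen at $\xi$ covers $S$.

In either case, fix a countable list of certificates as above. For each of them let $Z$ record $D$, the table of $f$, and the set of *allowed pairs*
$$\{(\text{table of }f',\,E)\mid f'\supseteq f,\ f'(E)\in\Delta\}.$$

Let $\mathcal L$ be an $A$-indexed copy, with permutation $\pi$. A *naming* $u$ is a finite sequence of distinct numbers $x$ together with a finite sequence of indices $i$. It denotes the chart $\hat u$ formed by the numbers $\pi(x)$ and the members $\pi(L_i)$. The table of $\hat u$ is $A$-computable from $u$. Every extension of $\hat u$ is denoted by an extension of $u$. Fix a naming $u_0$ of $q$.

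A candidate consists of a listed certificate $(\Delta,f,D)$, a naming $u\supseteq u_0$ with $\hat u\equiv f$, and a number $t$. It carries the indices in $u$. It is refuted on $T$ if either

- $u(D)\not\subseteq\mathrm{content}(T[t])$, or
- there are a naming $u'\supseteq u$ and a set $E$ with $u'(E)\subseteq\mathrm{content}(T)$ such that $(\text{table of }\hat u',E)$ is not allowed.

If the certificate covers $\pi(\mathrm{content}(T))$, then a candidate with $\hat u=f$ and large $t$ is unrefuted. Conversely, suppose that $T$ is a text for $L_j$ and that the candidate is unrefuted. Then $(\hat u,\pi(L_j))$ is an imitation of $(f,D)$. It cannot be new, so $u$ contains an index of $L_j$. Lemma 5 completes the proof. □

For the converse, fix an enumeration $C_0,C_1,\ldots$ of $\mathcal C$ and use it to code charts by numbers.

**Lemma 10** *Suppose that for every chart $q$ we are given a mirage $\Delta_q$ over $q$. Suppose that $A$ decides the relations $x\in C_i$ and $E\in\Delta_q$, and computes a new imitation from each admissible triple $(q,f,D)$. Then some $A$-indexed copy of $\mathcal C$ is not $A$-bounded. If all the $\Delta_q$ are principal, some $A$-indexed copy is not $A$-identifiable.*

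PROOF. Let $\mathbf M_0,\mathbf M_1,\ldots$ be a uniformly $A$-computable list of machines such that each $A$-machine has, on all texts, the same limiting behavior as some $\mathbf M_e$. Such a list is obtained by the usual delayed simulation. The chart $f'$ in Definition 7(a)(ii) can be found by an $A$-computable search.

The construction maintains a *current chart*. We declare $x\in L_i$ just in case the entry $(x,i)$ of its table is true. The current chart will only be extended or replaced by one with the same table, so no declaration is ever withdrawn.

A *state* consists of the current chart $f$ and of *levels* $0,\ldots,k-1$. Level $e$ has

- a chart $q_e$,
- a value $\sigma_e$, which is either a finite sequence or the mark *done*, and
- a *record* of the values that $\sigma_0,\ldots,\sigma_{e-1}$ had when the level was created.

We maintain three invariants.

1. $q_0\subseteq\cdots\subseteq q_{k-1}\subseteq f$.
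2. If $\sigma_e$ is a sequence, then $f(\mathrm{content}(\sigma_e))\in\Delta_{q_e}$.
3. A sequence recorded at level $e$ for $d<e$ uses only point positions of $q_e$, and $q_e$ maps its content to a set in $\Delta_{q_d}$.

There is also a stack of *attacks*, each of which holds a suspended state. Initially the chart and the stack are empty, and there are no levels.

*Stage $s$.* Extend the current chart by one number and one member. Then execute the first case that applies.

*Case 1 (return).* Some attack on the stack succeeds. An attack with parameters $(e,\sigma,i)$ *succeeds* if there is $\tau\supseteq\sigma$ of length at most $s$ such that all numbers in $\tau$ have been declared to lie in $L_i$ and $\mathbf M_e(\tau)\ne\mathbf M_e(\sigma)$.

Take the oldest such attack. Remove attacks from the top of the stack, down to and including this one. At each removal, the current chart $g'$ extends the chart $g$ of the imitation used by the attack being removed. Replace $g'$ by the chart $f'$ that this imitation provides. Finally, resume the state held by the last attack removed, with the resulting chart as its current chart and with $\tau$ as $\sigma_e$.

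*Case 2 (attack).* For some $e<k$, the value $\sigma_e$ is a sequence along which $\mathbf M_e$ changes its output fewer than $k$ times.

Take the least such $e$. Extend $f$ so that $\mathbf M_e(\sigma_e)$, if it is a number, is a language position. Compute a new imitation $(g,L)$ of $(f,\mathrm{content}(\sigma_e))$ in $\Delta_{q_e}$ over $q_e$. Let $i$ be the first language position beyond $g$. Push an attack with parameters $(e,\sigma_e,i)$, holding the present state and this imitation.

The new current chart is $g$ with $L$ appended at position $i$. Delete all levels above $e$ and mark $\sigma_e$ done. Reset $\sigma_0,\ldots,\sigma_{e-1}$ to the values in the record of level $e$.

*Case 3 (new level).* Otherwise, extend $f$ so that it lists $0,\ldots,k$ and $C_0,\ldots,C_k$. If all the mirages are principal, let $K_e$ be the member that generates $\Delta_{q_e}$, and append the elements of $f^{-1}(K_e)$ to each sequence $\sigma_e$. Create level $k$ with $q_k=f$, $\sigma_k=\Lambda$, and its record.

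*End of stage $s$.*

The removals in Case 1 are legitimate. While an attack is on top of the stack, its chart is only extended. If another attack is pushed above it and later removed, the removal returns an extension of the suspended chart.

The invariants are preserved. In Case 1 we have $\mathrm{content}(\tau)\subseteq g'^{-1}(L)$ at the last removal, so Definition 7(a)(ii) gives invariant 2. In Case 2 we have $g\supseteq q_e$, so the restored sequences satisfy invariant 2 by invariant 3. Case 3 is immediate. The table grows in both directions at every stage, so $A$ decides the relation $x\in L_i$.

Call an attack *permanent* if it is never removed. A permanent attack never succeeds. Call a stage *true* if all attacks on the stack at its beginning are permanent. Stage $0$ is true. If a nonpermanent attack is launched at a true stage, it is eventually removed through its own success, and the following stage is true. Hence there are infinitely many true stages. From one true stage to the next, exactly one of the following happens:

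- the chart is extended and a level is created;
- the chart is extended, and the attacked sequence $\sigma_e$ is extended so as to include a further change of output of $\mathbf M_e$;
- a permanent attack is launched.

From now on we consider only the states at true stages. We claim that every level is eventually created and never deleted afterwards. This is clear for level $0$. Suppose that level $e$ has been created for the last time. No lower level launches a permanent attack afterwards, since that would delete level $e$. Level $e$ launches at most one, since it is then done and remains so. After that possible attack, level $e+1$ cannot be deleted. If it is absent, finitely many successful attacks make Case 2 inapplicable, and it is created. This proves the claim.

The final charts $q_e$ form a chain. Their union lists every number exactly once and every member of $\mathcal C$ at least once, and its table is the declared relation. So $\mathcal L=L_0,L_1,\ldots$ is a copy of $\mathcal C$. Let $\pi$ be the corresponding permutation. Fix $e$ and consider level $e$ after its last creation.

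Suppose first that it launches a permanent attack, with parameters $(e,\sigma,i)$ and imitation $(g,L)$. The final $q_{e+1}$ extends $g$ with $L$ appended. Therefore $\pi(L_i)=L$ and $\mathrm{content}(\sigma)\subseteq L_i$. The attack never succeeds, so $\mathbf M_e$ converges to $\mathbf M_e(\sigma)$ on every text for $L_i$ that extends $\sigma$. This output is $?$ or a language position of $g$. Since the imitation is new, it is not an index of $L_i$. Thus $\mathbf M_e$ does not identify $\mathcal L$.

Suppose next that the level launches no permanent attack. For $k>e$, let $\sigma_e^k$ be the value of $\sigma_e$ in the final record of level $k$. These sequences form a chain, and $\mathbf M_e$ changes its output at least $k$ times along $\sigma_e^k$. So $\mathbf M_e$ diverges on their union $T$ and is not confident. In the principal case, invariant 3 and Case 3 make $T$ a text for the member $\pi^{-1}(K_e)$. Then $\mathbf M_e$ does not identify $\mathcal L$. □

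PROOF of Theorem 8. If the right side of (a) or (b) holds, apply Lemma 9. Otherwise choose the mirages and imitations required by Lemma 10. These choices are functions and relations on countable sets, so one oracle computes them all. Let $Z$ be the join of the oracles obtained for (a) and (b). □

## 4 Ordinal Complexity and Disjoint Unions

The oracle in Theorem 8 depends on the class. For additive conditions the criterion becomes much simpler, and the machines need no oracle beyond the family itself.

**Definition 11**

(a) A *characteristic pair* for a member $L$ of $\mathcal C$ is a pair of finite sets $D\subseteq L$ and $E\subseteq N-L$ such that every member that contains $D$ and is disjoint from $E$ contains $L$. The class *has characteristic pairs* if every member has one.

(b) A sequence of sets *converges* if its characteristic functions converge pointwise. A class is *closed* if every nonempty limit of members is a member.

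Characteristic pairs resemble Mukouchi's pairs for finite identification from informants [17], where the conclusion is equality with $L$. The case $E=\emptyset$ gives the characteristic sets of [4,13].

The condition of [19] also yields characteristic pairs. If $D$ is a nonempty tell-tale of $L$, then $L$ is a minimal concept of $D$. Let $E$ contain an element outside $L$ from each of the other minimal concepts.

The existence of characteristic pairs is strictly weaker than either condition. Let $V$ be the set of even numbers, and consider $V$ together with the sets $(V-\{2n+2\})\cup\{1\}$. Every member is singled out by one missing number. However, $V$ has no characteristic set, and $\{0\}$ has infinitely many minimal concepts.

We shall use the fact that every sequence of sets has a convergent subsequence. Part (a) of the next lemma is a variant of familiar descriptions of finite elasticity; compare [10,13].

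**Lemma 12**

*(a) Finite elasticity is equivalent to each of the following.*

  *(i) Every set $S$ has a finite subset $D$ such that all members containing $D$ contain $S$.*

  *(ii) Almost all terms of any convergent sequence of members contain its limit.*

*(b) A class of finite elasticity has M-finite thickness iff it is closed.*

*(c) A class has finite elasticity and M-finite thickness iff it is closed and has characteristic pairs.*

PROOF. (a) If (i) fails for $S$, we can successively choose a member $B_k\supseteq\{w_i\mid i<k\}$ and a number $w_k\in S-B_k$. So finite elasticity implies (i). Applying (i) to the limit gives (ii). If the $w_k$ and $B_k$ witness infinite elasticity, the limit of a convergent subsequence of the $B_k$ contains every $w_k$, and (ii) fails.

(b) Assume M-finite thickness, and let members $B_n$ converge to $S\ne\emptyset$. Take a nonempty $D\subseteq S$ as in (i). Infinitely many $B_n$ contain the same minimal concept $K$ of $D$. Hence $K\subseteq S\subseteq K$, and $S$ is a member.

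Conversely, assume that the class is closed, and let $D$ be finite and nonempty. The intersection of a nonempty chain of members containing $D$ is a limit of members, so it is a member. By Zorn's lemma, every member containing $D$ contains a minimal concept of $D$. If there were infinitely many minimal concepts, a sequence of distinct ones would converge to a member $S\supseteq D$. By (ii) and minimality, almost all of them would equal $S$, a contradiction.

(c) Finite elasticity gives characteristic pairs by (i). A closed class with characteristic pairs satisfies (ii). Now apply (b). □

For a class $\mathcal C$, let $\mathcal C^*$ be the following disjoint union. Every even column carries $\mathcal C$. The odd columns carry the finite classes of finite languages, listed effectively and each infinitely often. An additive condition that holds for $\mathcal C$ holds for every copy of $\mathcal C^*$.

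**Lemma 13** *Let $\mathcal C$ be the class of an $A$-indexed family, and let $S$ be a nonempty $A$-computable set.*

*(a) If $S$ is a limit of members but not a member, then some $A$-indexed copy of $\mathcal C^*$ is not $A$-bounded.*

*(b) If $S$ is a member without a characteristic pair, then some $A$-indexed copy of $\mathcal C^*$ is not $A$-identifiable.*

PROOF. We first show that, for every finite set $Y_0$ and all members $B_1,\ldots,B_r$, there are a finite $Y\supseteq Y_0$ and a member $B$ such that
$$S\cap Y_0\subseteq B\cap Y\subseteq S,\qquad B\cap Y\ne\emptyset,\qquad \emptyset\ne B_j\cap Y\ne B\cap Y\quad(1\le j\le r).\tag{1}$$
Let $Y_1\supseteq Y_0$ be a finite set that meets $S$, meets each $B_j$, and distinguishes $S$ from each $B_j\ne S$. In case (a), take $Y=Y_1$ and a member $B$ that agrees with $S$ on $Y$. In case (b), $(Y_1\cap S,\,Y_1-S)$ is not a characteristic pair. So some member $B$ agrees with $S$ on $Y_1$ and omits some $x\in S$. Take $Y=Y_1\cup\{x\}$. In both cases (1) holds, and $A$ can find $Y$ and $B$ satisfying (1) by a search.

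Let $q$ be a chart of $\mathcal C^*$. Choose an even column $k$ in which $q$ lists no number and no language. Let $\Delta_q$ consist of the finite subsets of $\{k\}\times S$. This complex is principal in case (b). We show that it is a mirage over $q$.

Let $f\supseteq q$ and $f(D)\in\Delta_q$. Let $\{k\}\times Y_0$ be the set of numbers that $f$ lists in column $k$. Let $\{k\}\times B_j$, $1\le j\le r$, be the languages it lists there. Obtain $Y$ and $B$ from (1). Choose an odd column $l$, unused by $f$, that carries the class
$$\{B\cap Y,\ B_1\cap Y,\ \ldots,\ B_r\cap Y\}.$$
Form $g$ from $f$ by replacing each $\langle k,x\rangle$ by $\langle l,x\rangle$ and each $\{k\}\times B_j$ by $\{l\}\times(B_j\cap Y)$. Put $L=\{l\}\times(B\cap Y)$. Then $q\subseteq g$ and $g\equiv f$. By (1), $g(D)\subseteq L$, and $L$ is not listed in $g$.

Given $g'\supseteq g$, form $f'$ by the following simultaneous replacements.

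- Move everything that $g'$ lists in column $k$ to another even column, unused by $g'$.
- Replace $\langle l,x\rangle$ by $\langle k,x\rangle$ for $x\in Y$.
- Replace each language of column $l$ by a language of column $k$ with the same trace on $Y$. At the positions of $f$, use the original languages.

The other numbers of column $l$ belong to no member and stay in place. Then $f'\supseteq f$, $f'\equiv g'$, and
$$f'(g'^{-1}(L))\subseteq\{k\}\times(B\cap Y)\subseteq\{k\}\times S.$$
So $(g,L)$ is a new imitation. All choices are $A$-computable, and Lemma 10 applies. □

**Theorem 14** *Having characteristic pairs is an additive condition. For every additive condition $P$, the following are equivalent.*

*(a) Every indexed family satisfying $P$ is identifiable.*

*(b) Every indexed family satisfying $P$ has characteristic pairs.*

*The equivalence also holds relative to any fixed oracle.*

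PROOF. Finite classes have characteristic pairs. Disjoint unions preserve them, since $D$ may be taken nonempty. Lemma 13(b) shows that (a) implies (b).

Conversely, let $\mathcal L$ have characteristic pairs. A candidate is a tuple $(i,D,E,t)$, where $D$ and $E$ are finite and $E\cap L_i=\emptyset$. It carries the index $i$. It is refuted on $T$ if one of the following holds:

- $D\not\subseteq\mathrm{content}(T[t])$;
- $\mathrm{content}(T)\not\subseteq L_i$;
- some $L_j$ contains $D$, is disjoint from $E$, and does not contain $L_i$.

A characteristic pair for the target gives an unrefuted candidate. If a candidate is unrefuted on a text for $L_j$, then $D\subseteq L_j\subseteq L_i$. So $L_j$ is disjoint from $E$, and therefore $L_i\subseteq L_j$. Apply Lemma 5(a). □

**Theorem 15** *Finite elasticity together with M-finite thickness is an additive condition. For every additive condition $P$, the following are equivalent.*

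*(a) For every oracle $A$, every $A$-indexed family satisfying $P$ is $A$-bounded.*

*(b) Every class satisfying $P$ has finite elasticity and M-finite thickness.*

PROOF. In a disjoint union, a sequence of members with a nonempty limit eventually stays in one column. Additivity therefore follows from Lemma 12.

Suppose that $\mathcal C$ satisfies $P$ and violates (b). By Lemma 12(c), there is a set $S$ as in one of the two parts of Lemma 13. Let $A$ compute $S$ and an indexing of $\mathcal C$. The lemma gives an $A$-indexed family that satisfies $P$ and is not $A$-bounded.

That (b) implies (a) is Theorem 27 of [2] in relativized form. We include a short proof. A candidate is a pair $(t,I)$, carrying the finite set $I$. Put $D=\mathrm{content}(T[t])$. The candidate is refuted if there is some $L_j\supseteq D$ such that either $\mathrm{content}(T)\not\subseteq L_j$, or no $i\in I$ satisfies $D\subseteq L_i\subseteq L_j$. This relation is r.e. in $A$ and $T$, since $I$ is finite.

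If $\mathrm{content}(T)\ne\emptyset$, take $t$ so large that $D$ is nonempty and satisfies Lemma 12(a)(i) for $S=\mathrm{content}(T)$. Let $I$ index the minimal concepts of $D$. This candidate is unrefuted. If $T$ is a text for $L_j$ and $(t,I)$ is any unrefuted candidate, then some $i\in I$ has $D\subseteq L_i\subseteq L_j$. Moreover $L_i$ contains $\mathrm{content}(T)=L_j$. Apply Lemma 5(b). □

The conditions of Angluin and Wright are singled out by one further closure property each.

**Corollary 16** *Let $P$ be additive.*

*(a) Suppose that $P$ is inherited by subclasses. Then $P$ guarantees an ordinal bound relative to every oracle iff $P$ implies finite thickness.*

*(b) Suppose that, whenever $P$ holds for $\mathcal C$ and $\mathcal C'$, it holds for $\{L\cup L'\mid L\in\mathcal C,\ L'\in\mathcal C'\}$. Then $P$ guarantees identification relative to every oracle iff $P$ implies finite elasticity.*

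PROOF. Sufficiency follows from Theorems 14 and 15. We prove necessity.

(a) In a class of infinite thickness, some sequence of distinct members converges to a nonempty set $S$. The subclass of members different from $S$ is not closed. Apply Theorem 15 and Lemma 12(c).

(b) In a class of infinite elasticity there are members $B_n$ converging to a set $S$ that none of them contains. We may assume that they share an element $x\in S$. Let $R=(N-S)\cup\{x\}$, and form unions with the finite class $\{R,N\}$. The sets $B_n\cup R$ differ from $N$ and converge to it. So the member $N$ has no characteristic pair. Apply Theorem 14 relative to an oracle that indexes this class. □

Unlike Theorem 14, Theorem 15 needs the quantifier over oracles.

**Proposition 17** *There is an additive condition that guarantees an ordinal bound for all indexed families and holds for an indexed family that is not closed.*

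PROOF. Enumerate $\langle e,x\rangle$ into a set $W$ once $\varphi_e$ has halted on all $y\le\langle e,x+1\rangle$, at a stage exceeding all these values. Let $W[s]$ be the part enumerated by stage $s$, with $W[0]=\emptyset$. Let $m(n)$ be the first stage at which the enumeration is complete below $n$. By construction, $m$ eventually exceeds every total computable function.

Take distinct numbers $c,p_0,p_1,\ldots$ effectively. For each $n$, take a cycle of length $n+3$ through $p_n$ whose other vertices are used nowhere else. Let $\mathcal C$ consist of the edges of these cycles, as two-element sets, and of the sets
$$B_s=\{c\}\cup\{p_n\mid n\notin W[s]\}.$$
This is the class of an indexed family. It is not closed, since the *core* $\bigcap_s B_s$ is not a member. Let $P$ say that a class can be divided into parts with disjoint unions, each part being finite or an injective renaming of $\mathcal C$. This condition is additive.

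Let $\mathcal L$ be an indexed family satisfying $P$. Fix one infinite part, and use the above notation for it. We claim that only finitely many $j$ satisfy both $c\in L_j$ and $L_j\cap[0,j]\subseteq\bigcap_sB_s$.

Given $c$ and an index of $B_0$, the map $n\mapsto p_n$ is computable. Indeed, $p_n$ is the only element of $B_0$ on a cycle of $n+3$ distinct numbers in which consecutive numbers share a language omitting $c$.

Let $n(j)$ be the largest $n$ with $p_0,\ldots,p_{n-1}\le j$. This function is computable, nondecreasing and unbounded. For $j$ with $c\in L_j$, let $s(j)$ be the least $s$ such that $B_s$ agrees with $L_j$ on $p_0,\ldots,p_{n(j)-1}$. Then
$$\psi(n)=\max\bigl(\{0\}\cup\{s(j)\mid c\in L_j,\ n(j)\le n\}\bigr)$$
is computable. If $j$ is as in the claim, then $m(n(j))=s(j)\le\psi(n(j))$. This happens only finitely often, which proves the claim.

Now let a candidate be a pair $(t,b)$, carrying the indices $0,\ldots,b$. It is refuted on $T$ if some $L_j$ differs from all of $L_0,\ldots,L_b$ and satisfies
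$$\mathrm{content}(T[t])\subseteq L_j,\qquad L_j\cap[0,j]\subseteq\mathrm{content}(T).\tag{2}$$
On a text for a member, an unrefuted candidate carries an index of that member.

Let $T$ have nonempty content. If some number in $T$ belongs to only finitely many members, choose $t$ so that it occurs in $T[t]$. Otherwise all numbers in $T$ lie in cores, and we choose any $t$ with $\mathrm{content}(T[t])\ne\emptyset$. In both cases only finitely many languages satisfy (2). In the second case this follows from the claim and the fact that a number lies on at most two edges. So $(t,b)$ is unrefuted for large $b$, and Lemma 5(b) applies. □

## 5 Ordinal Complexity and Finite Elasticity

In this section the families are ordinary indexed families, and only the learner may use an oracle. Let $\mathcal H$ be the indexed family of the languages
$$H_{e,s}=\{\langle e,0\rangle\}\cup\{\langle e,x+1\rangle\mid x\notin W_{e,s}\}.$$
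Each column is a descending sequence of sets, so $\mathcal H$ has finite elasticity by Lemma 12(a)(ii).

**Theorem 18**

*(a) If $A$ is high, every indexed family of finite elasticity is $A$-bounded.*

*(b) If $\mathcal H$ is $A$-bounded with respect to some indexed family, then $A$ is high.*

*(c) No confident computable machine identifies $\mathcal H$, even with arbitrary r.e. indices as hypotheses.*

PROOF. (a) For finite $D$, let $\gamma(D)$ be the least $i$ such that $L_i$ contains $D$ and is contained in every member containing $D$. Let $\gamma(D)=0$ if there is no such $i$. This function is computable from $\emptyset''$. By the limit lemma, it is the pointwise limit of an $A$-computable sequence $\gamma_n$.

On $T[n]$, find the least $t\le n$ such that every $L_j$ with $j\le n$ that contains $\mathrm{content}(T[t])$ also contains $\mathrm{content}(T[n])$. Output $\gamma_n(\mathrm{content}(T[t]))$.

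By Lemma 12(a)(i), $t$ stabilizes on every text, so the machine is confident. For the final $t$, all members containing $\mathrm{content}(T[t])$ contain $\mathrm{content}(T)$. Hence the limit is correct on texts for members.

(b) Let a confident $A$-machine $\mathbf M$ identify $\mathcal H$ with respect to an indexed family $\mathcal L'$. Given $a$, let $t_0<t_1<\cdots$ be the finitely or infinitely many stages at which $W_a$ grows. The recursion theorem gives, effectively in $a$, an index $e$ with
$$W_e=\{t_k\mid t_k\text{ exists and }\langle e,t_k+1\rangle\in L'_k\}.$$
The set $S_a=\bigcap_sH_{e,s}$ is decidable uniformly in $a$. It differs from $L'_k$ whenever $t_k$ exists.

Let $h(a)$ be the limit of $\mathbf M$ on a uniformly computable text for $S_a$, reading $?$ as $0$. Then $h$ is total and computable from $A'$. If $W_a$ is finite, so is $W_e$. Then $S_a$ is a member, so $S_a=L'_{h(a)}$ and $t_{h(a)}$ does not exist. If $W_a$ is infinite, $t_{h(a)}$ exists. Thus $A'$ decides the finiteness of $W_a$, and $\emptyset''\le_TA'$.

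(c) Given $\mathbf M$, use the recursion theorem to enumerate a set $W_e$ in rounds, starting with $\sigma=\Lambda$. In each round, let $H$ be column $e$ without the numbers $\langle e,x+1\rangle$ for which $x$ has been enumerated. Search for $\tau\supseteq\sigma$ with content in $H$, and for a number $x$, such that $\mathbf M(\tau)$ is an index not used in an earlier round and
$$\langle e,x+1\rangle\in(H\cap W_{\mathbf M(\tau)})-\mathrm{content}(\tau).$$
If they are found, enumerate $x$ and replace $\sigma$ by $\tau$.

If all rounds end, $\mathbf M$ diverges on the union of the sequences $\sigma$. Otherwise the last $H$ is an infinite member of $\mathcal H$ containing $\mathrm{content}(\sigma)$, and all indices used earlier are wrong for it. If $\mathbf M$ identified $H$, the search would end. □

The high oracles turn out to be the only intermediate possibility for a large collection of conditions.

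**Definition 19** Assign to each number $y$ a finite, possibly empty, collection $R_y$ of nonempty finite sets. Put
$$\Phi(L)=\{y\mid L\text{ contains some set in }R_y\}.$$
If $\{\Phi(L)\mid L\in\mathcal C\}-\{\emptyset\}$ is nonempty, it is called a *monotone image* of $\mathcal C$.

The map $\Phi$ preserves inclusions, limits and the empty set. By passing to convergent subsequences in Lemma 12, one sees that monotone images preserve closedness and finite elasticity. The latter fact is due to Akama [1]. So finite elasticity, with or without M-finite thickness, meets the hypothesis of the next theorem.

**Theorem 20** *Let $P$ be a condition preserved by disjoint unions and monotone images. Call an oracle $A$ adequate if every indexed family satisfying $P$ is $A$-bounded.*

*(a) If $P$ implies finite elasticity and M-finite thickness, every oracle is adequate.*

*(b) If $P$ implies finite elasticity but does not imply M-finite thickness, exactly the high oracles are adequate.*

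*(c) If $P$ does not imply finite elasticity, no oracle is adequate.*

*The same holds if each family may be learned with respect to an arbitrary indexed family.*

PROOF. Part (a) follows from Theorem 15, applied to the condition of finite elasticity and M-finite thickness.

(b) High oracles are adequate by Theorem 18(a). For the converse it suffices, by Theorem 18(b), to show that $\mathcal H$ satisfies $P$.

By Lemma 12(b), some class $\mathcal C$ satisfying $P$ has a nonempty limit $S$ that is not a member. Take a nonempty $D\subseteq S$ as in Lemma 12(a)(i). Every member $L\supseteq D$ properly contains $S$. Since $S$ is a limit of such members, $\min(L-S)$ takes infinitely many values $r_0<r_1<\cdots$.

Let $B_0\supseteq B_1\supseteq\cdots$ be any descending sequence of languages. Put
$$R_y=\begin{cases}\{D\}, & \text{if } y\in\bigcap_kB_k,\\ \{D\cup\{u\}\mid u\notin S,\ u\le r_k\}, & \text{if } y\in B_k-B_{k+1},\\ \emptyset, & \text{if } y\notin B_0.\end{cases}$$
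If $D\not\subseteq L$, then $\Phi(L)=\emptyset$. If $D\subseteq L$ and $\min(L-S)=r_j$, then $\Phi(L)=B_j$. So $\{B_k\mid k\in N\}$ is a monotone image of $\mathcal C$ and satisfies $P$. The family $\mathcal H$ is a disjoint union of such classes.

(c) Let the numbers $w_k$ witness infinite elasticity in a class satisfying $P$, and put $R_y=\{\{w_0,\ldots,w_y\}\}$. The monotone image consists of all sets $\{0,\ldots,k\}$, possibly together with $N$. In both cases it is the class of an indexed family. A learner that identifies it can be led to conjecture $\{0\}$, $\{0,1\}$, $\{0,1,2\},\ldots$ in turn on a single text. So no such learner is confident, whatever its oracle. □

## 6 Conclusion

Relative to sufficiently strong oracles, mirages account exactly for the failure of identification and of ordinal mind change bounds in the copies of a class. For additive conditions this leads to optimal sufficient conditions. They are the existence of characteristic pairs for identification and, relative to all oracles, finite elasticity with M-finite thickness for ordinal bounds. By Lemma 12(c), the second condition is the first together with closedness. Dropping M-finite thickness from it costs the learner exactly a high oracle.

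Theorems 8 and 15 concern learning with respect to the given family. A larger hypothesis space can supply missing limit languages, although Theorem 18 shows that this does not always help. We have not determined the counterpart of Theorem 8(a) for such spaces.
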